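# Universal Consistency and Minimax Rates for Conformal Prediction Sets with Interval Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome is only known to lie in an observed interval, an oracle prediction set is a set of least volume that contains this interval with conditional probability at least $1-\alpha$. Liu, de Paula and Tamer (2025) construct a finite-sample valid conformal set and prove that it is consistent for the oracle. They require a known bound on the number of oracle components, uniform separation, a uniformly accurate distribution estimator, and a crossing condition that can fail under fixed censoring. We first obtain their conclusion, with exact coverage, without the crossing condition or the known bound. We then remove all four assumptions: a finite-sample valid set is consistent at almost every covariate value, for every distribution and all but countably many $\alpha$. Finally, we find the minimax rate. Suppose that interval probabilities are $\beta$-smooth in $d$ covariates and that the $s$-th powers of the oracle's component probabilities have bounded sum. Then the smallest uniform loss of conditional coverage attainable at oracle volume has order

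$$
(\log n/n)^{\min\{\beta/(2\beta+d),\ (1-s)\beta/(\beta+d)\}} .
$$

We also give upper and lower bounds for the symmetric difference from the oracle.

## 1. Introduction

Many economic outcomes reach the analyst only as ranges. Households report an income bracket, and employers advertise a salary band. Some records in the same dataset may be exact, and the mechanism that decides what is reported is usually unknown.

Suppose we observe covariates $X\in\mathbb R^d$ and an interval $I=[Y^L,Y^U]$ containing the outcome $Y$. We want a prediction set $\tilde C$ such that

$$
\Pr\{Y_{\rm new}\in\tilde C(X_{\rm new})\}\ge 1-\alpha \tag{1}
$$

for every distribution and sample size. We also want $\tilde C(x)$ to approach the oracle $C^*(x)$, the smallest set containing $I$ with conditional probability at least $1-\alpha$.

The main theorem of Liu, de Paula and Tamer (2025), henceforth LPT, delivers both properties under four conditions.

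1. The oracle is unique and separated from its competitors, uniformly in $x$.
2. Its number of components has a known bound.
3. Interval probabilities can be estimated uniformly, with a known error bound.
4. Every small dilation of the oracle has marginal coverage strictly above $1-\alpha$.

The last condition, which we call the crossing condition, can fail when brackets are fixed by survey design. LPT then restore consistency by giving up (1). Their theorem gives no rate of convergence.

We improve this theorem in three steps, keeping (1) throughout. Theorem 6 collects the results.

First, we prove the same conclusion without condition 4 and without knowledge of the bound in condition 2. Exact coverage and consistency are therefore compatible under fixed censoring.

Second, we drop all four conditions. Oracle sets exist for every distribution, and the distance from our set to the family of oracles tends to zero at almost every $x$. Only countably many levels $\alpha$ are excepted, and no estimator avoids such exceptions.

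Third, we determine the minimax rate, allowing infinitely many oracle components. It equals the uniform regression rate until the oracle becomes sufficiently fragmented, and is polynomially slower beyond that point.

The construction has two ingredients. We minimise length subject to a sum of lower confidence bounds, one for each component. For the optimal rate, each component receives its own bandwidth. We then use a randomised calibration which, with probability tending to one, leaves the estimate unchanged.

### Literature review

Partial identification with interval data is studied by Manski and Tamer (2002). Conformal methods for incompletely observed outcomes include Cauchois et al. (2022) and Candès, Lei and Ren (2023). From LPT we take the containment formulation of the oracle, the slack in the coverage constraint, and the dilation score.

The other closest results concern exactly observed outcomes. Lei and Wasserman (2014) obtain rates from smooth conditional densities. Ohn (2026) develops a minimax theory under joint smoothness of the density in $(x,y)$ and a two-sided margin condition. His uniform coverage rate is the first branch of ours. We need neither a density nor smoothness in the outcome, and the second branch does not occur in his model.

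Gao et al. (2025) compete with the best union of a prescribed number of intervals, at a slightly inflated coverage level, given an estimate of the conditional distribution function. They also show that a comparison with all sets cannot hold uniformly over all distributions. Our comparison is with all Borel sets at the nominal level.

Several of our tools have antecedents. Scott and Nowak (2006) use penalised mass constraints, including additive mass-dependent penalties, to prove consistency and oracle inequalities for minimum-volume sets without covariates or censoring. Patschkowski and Rohde (2016) exploit the faster estimation of a density where it is small. The classes below are modelled on the $\ell_s$ balls of Donoho and Johnstone (1994), and the data-driven slack follows Lepski (1990). Our calibration is a variant of smoothed conformal prediction (Vovk, Gammerman and Shafer, 2005). The use of Baire category to rule out consistent estimation goes back to Le Cam and Schwartz (1960).

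### Outline

Section 2 defines the oracle and proves that it exists. Section 3 treats consistency, and Section 4 treats rates. Section 5 gives the calibration and the main theorem, and Section 6 concludes. Proofs are in the Appendix.

## 2. Setup and definitions

The pairs $(X_i,I_i)$ are i.i.d. with law $P$. Each $I_i$ is a compact interval containing $Y_i$, and may be a single point. We use $n$ observations for training and another $m\ge1$ for calibration. Put $q=1-\alpha\in(0,1)$ and let $\mu$ be Lebesgue measure.

Fix a regular conditional distribution and write

$$
P(C;x)=P(I\subseteq C\mid X=x).
$$

This is defined for every Borel set $C$, since $C$ has only countably many nondegenerate components. For finite unions of intervals, LPT show that it is the least conditional coverage of $Y$ compatible with the observed law.

**Definition 1 (Oracle prediction sets).** For $u\in(0,1)$, let

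$$
V_x(u)=\inf\{\mu(C): C\text{ Borel},\ P(C;x)\ge u\}.
$$

The oracles at $x$ form the family $\mathcal O(x)$ of Borel sets $C$ with $P(C;x)\ge q$ and $\mu(C)=V_x(q)$. The distance to this family is

$$
\Delta_x(C)=\inf_{C^*\in\mathcal O(x)}\mu(C\triangle C^*).
$$

If the oracle is unique up to null sets, $\Delta_x$ is the loss used by LPT.

**Proposition 1.** *For every $P$ and $x$, the family $\mathcal O(x)$ is nonempty. The set of levels*

$$
\mathcal A_P=\big\{\alpha: P_X\{x:V_x((1-\alpha)+)>V_x(1-\alpha)\}>0\big\}
$$

*is at most countable.*

The next quantity replaces the number of components.

**Definition 2 (Fragmentation).** An *oracle family* at $x$ is a finite or countable family of disjoint compact intervals $J_j$ with $\sum_j\mu(J_j)=V_x(q)$ and $\sum_jP(J_j;x)\ge q$. For $s\in[0,1)$, let

$$
H_s(x)=\inf\sum_jP(J_j;x)^s,
$$

where the infimum is over oracle families, $0^0=0$ and $\inf\varnothing=\infty$.

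An oracle consisting of $M$ compact intervals has $H_0(x)\le M$. Fragmentation can also be controlled through the observed widths, without any assumption on shape.

**Proposition 2.** *Suppose $W_\gamma(x)=E[(Y^U-Y^L)^{-\gamma}\mid X=x]$ is finite for some $\gamma>0$, and let $s=1/(1+\gamma)$. Then*

$$
H_s(x)\le W_\gamma(x)^s\,V_x(q)^{1-s}.
$$

## 3. Consistency

For each compact interval $J$, let $\underline P(J;x)\ge0$ be computed from the training sample. Given a slack $\psi\in[0,q)$, solve

$$
\min\sum_j\mu(J_j)\quad\text{subject to}\quad\sum_j\underline P(J_j;x)\ge q-\psi \tag{2}
$$

over all finite families of disjoint compact intervals. Let $\hat C_\psi(x)$ be the union of a minimising family, or $\mathbb R$ if no family is feasible.

Our explicit choices of $\underline P$ depend on $J$ only through the sample intervals that it contains, and vanish if it contains none. Each $J_j$ can then be shrunk to the hull of those intervals. So (2) is a finite problem, and we break ties by a fixed rule. For the generic estimator in Theorem 1 we assume, as LPT do, that a measurable minimiser exists.

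**Lemma 1.** *Suppose $\underline P(J;x)\le P(J;x)$ for all $J$. Then $P(\hat C_\psi(x);x)\ge q-\psi$. Moreover, $\mu(\hat C_\psi(x))\le\sum_j\mu(J_j)$ for every finite or countable disjoint family with*

$$
\sum_jP(J_j;x)\ge q,\qquad \sum_j\{P(J_j;x)-\underline P(J_j;x)\}<\psi .
$$

For later use, define the marginal shortfall of an estimate $\hat C$ by

$$
S_n=\Big(q-\int P(\hat C(x);x)\,P_X(dx)\Big)_+ .
$$

We begin under two assumptions that are implied by those of LPT's theorem.

**Assumption 1 (Estimation).** There are an estimator $P_n$, positive numbers $\epsilon_n\to0$, and deterministic sets $\mathcal X_n$ with $P_X(\mathcal X_n)\to1$, such that

$$
\Pr\Big\{\sup_{x\in\mathcal X_n}\sup_J|P_n(J;x)-P(J;x)|>\epsilon_n\Big\}\to0 .
$$

**Assumption 2 (Identification).** For each $x$, the set $C^*(x)$ is a union of $M_*(x)<\infty$ disjoint compact intervals, and $P(C^*(x);x)\ge q$. For each $\epsilon>0$ there is $\delta>0$ such that, for all $x$ and all finite unions $C$ of compact intervals,

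$$
\mu(C)\le\mu(C^*(x)),\quad \mu(C\triangle C^*(x))>\epsilon\quad\Longrightarrow\quad P(C;x)<q-\delta .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\sup_{x\in\mathcal X_n}M_*(x)=o(\epsilon_n^{-1/2})$. Take $\underline P=(P_n-\epsilon_n)_+$ and $\psi=\epsilon_n^{1/2}$. Then $ES_n\to0$ and*

$$
\sup_{x\in\mathcal X_n}\mu(\hat C_\psi(x)\triangle C^*(x))=o_p(1).
$$

Assumption 2 is restrictive under fixed censoring. Suppose there are finitely many brackets, with probabilities continuous in $x$. There are then finitely many candidate oracles, and the shorter of the oracles at two nearby points is nearly valid at both. Assumption 2 therefore forces the oracle to be constant on a connected covariate space.

We now dispense with both assumptions. Partition $\mathbb R^d$ into dyadic cubes of side $h_n=2^{-\lfloor(\log_2n)/(2d+2)\rfloor}$. Among the training observations in the cube containing $x$, let $P_n(J;x)$ be the fraction with $I_i\subseteq J$. Set it to zero if the cube is empty.

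**Theorem 2 (Universal consistency).** *Take $\underline P=(P_n-n^{-1/8})_+$ and $\psi=0$. For every distribution $P$ we have $ES_n\to0$. Moreover,*

$$
\Delta_x(\hat C_0(x))=o_p(1)
$$

*for $P_X$-almost every $x$ at which $V_x(q+)=V_x(q)$. In particular, this holds for almost every $x$ whenever $\alpha\notin\mathcal A_P$.*

The exceptional levels cannot be eliminated.

**Proposition 3.** *Fix $\alpha$ and any sequence of possibly randomised estimators $\check C_n$. There is a distribution without covariates, with an oracle $C^*$ that is unique up to null sets, for which $\mu(\check C_n\triangle C^*)$ does not tend to zero in probability.*

## 4. Rates of convergence

Fix $d\ge1$, $\beta>0$, $L>0$ and $c_0\in(0,1]$. Let $\|\cdot\|$ be the maximum norm.

**Assumption 3 (Regularity).** The covariate has a density on $\mathcal X=[0,1]^d$ with values in $[c_0,1/c_0]$. The conditional distribution has a version on $\mathbb R^d$ with the following property. For each compact interval $J$ and each $x$, there is a polynomial $T$ of degree less than $\beta$ such that

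$$
|P(J;z)-T(z)|\le L\|z-x\|^\beta\qquad\text{for all }z . \tag{3}
$$

If $\beta>2$, we also require

$$
P(J;z)\le2P(J;x)+2L\|z-x\|^\beta . \tag{4}
$$

For $\beta\le2$, inequality (4) is automatic: $T$ is affine, so we can add (3) at $z$ and at $2x-z$. The smoothness used by LPT for their kernel estimator corresponds to $\beta=2$. Atoms, fixed brackets and exact observations are all allowed.

Write

$$
\lambda=\frac{\log n}{n},\qquad \theta=\frac{\beta}{2\beta+d},\qquad r_n(s)=\lambda^{\min\{\theta,\ (1-s)\beta/(\beta+d)\}} .
$$

For each dyadic $h\in[\lambda^{1/(\beta+d)},1]$, partition $\mathcal X$ into cubes of side $h$, and let $B$ be the cube containing $x$. Let $v$ be the vector of monomials of degree less than $\beta$, in coordinates that rescale $B$ to the unit cube. Put

$$
\Gamma=\sum_{X_i\in B}v(X_i)v(X_i)^\top,\qquad \xi=\Gamma^{-1}v(x),\qquad t=4\log n .
$$

Let $n_B$ count the training observations in $B$, and let $N_B(J)$ count those among them with $I_i\subseteq J$. Define

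$$
\underline P_h(J;x)=\sum_{X_i\in B}\xi^\top v(X_i)\mathbf 1\{I_i\subseteq J\}-\|\xi\|_1\Big\{Ln_Bh^\beta+2\sqrt{tN_B(J)}+9t\Big\}.
$$

Omitting any $h$ for which $\Gamma$ is singular, set

$$
\underline P(J;x)=\max\Big\{0,\ \max_h\underline P_h(J;x)\Big\}. \tag{5}
$$

The maximum selects a separate bandwidth for every interval.

**Theorem 3 (Oracle inequality).** *Let Assumption 3 hold and use (5) in (2). There are $K\ge1$ and $n_0$, depending only on $(d,\beta,L,c_0)$, such that for $n\ge n_0$ the following holds with probability at least $1-K/n$. For all $x\in\mathcal X$, $\psi\in[0,q)$ and $s\in[0,1)$,*

$$
P(\hat C_\psi(x);x)\ge q-\psi,
$$

*and*

$$
\psi>KH_s(x)r_n(s)\quad\Longrightarrow\quad\mu(\hat C_\psi(x))\le V_x(q).
$$

With a common error bound of order $\lambda^\theta$ for all intervals, the same argument gives only $\lambda^{(1-s)\theta}$. This is polynomially larger than $r_n(s)$ for every $s>0$. By Proposition 2, bounded $V_x(q)$ and bounded $W_\gamma(x)$ with $\gamma=1+d/\beta$ already give the rate $\lambda^\theta$.

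To bound the symmetric difference, we quantify Assumption 2. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$, such that $\omega(u)/u$ is positive and nonincreasing. Examples are $\omega(u)=u^{1/\kappa}$ with $\kappa\ge1$.

**Assumption 4 (Quantitative identification).** For each $x\in\mathcal X$, the oracle $C^*(x)$ is unique up to null sets. Every finite union $C$ of compact intervals with $\mu(C)\le V_x(q)$ satisfies

$$
\mu(C\triangle C^*(x))\le\omega\big((q-P(C;x))_+\big). \tag{6}
$$

Let $\mathcal P(s,A)$ consist of the laws satisfying Assumption 3 and $\sup_{x\in\mathcal X}H_s(x)\le A$. Let $\mathcal P(s,A,\omega)$ consist of those that also satisfy Assumption 4.

The slack $\psi=2KAr_n(s)$ does not use $\omega$. Alternatively, if $\omega$ is known, we can avoid using $s$, $A$ and $K$. Let $\Psi=\{q2^{-j}:1\le j\le\log_2n\}$ and set

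$$
\hat\psi(x)=\min\big\{\psi\in\Psi:\ \mu(\hat C_\psi(x)\triangle\hat C_{\psi'}(x))\le2\omega(\psi')\text{ for all }\psi'\in\Psi,\ \psi'>\psi\big\}. \tag{7}
$$

The next theorem applies to all estimators, whether or not they satisfy (1).

**Theorem 4 (Lower bounds).** *Let $s\in[0,1)$ and $A\ge2$. There is $c>0$ such that, for all large $n$, every possibly randomised estimator $\check C$ based on $n$ observations has the following properties.*

1. *For some $P\in\mathcal P(s,A)$, with probability at least $1/2$ there is $x\in\mathcal X$ at which*
$$
\mu(\check C(x))>V_x(q)\quad\text{or}\quad P(\check C(x);x)<q-cr_n(s).
$$
2. *Let $\omega$ be a modulus, with $\omega(u)/\sqrt u$ nonincreasing if $s>\theta$. For some $P\in\mathcal P(s,A,\omega)$, with probability at least $1/2$,*
$$
\sup_{x\in\mathcal X}\mu(\check C(x)\triangle C^*(x))\ge c\,\omega(r_n(s)).
$$

For $\omega(u)=u^{1/\kappa}$, part 2 covers every $\kappa\ge1$ when $s\le\theta$, which includes LPT's case $s=0$. When $s>\theta$, it covers every $\kappa\ge2$.

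## 5. Conformal inference with interval outcomes

Let $\hat C$ be fitted on the training sample, with nonempty closed values. On the calibration sample compute

$$
R_i=\max_{y\in I_i}\operatorname{dist}(y,\hat C(X_i)),\qquad N=\#\{i:R_i>0\}.
$$

Here $R_i$ is the positive part of LPT's score. Put $a=\alpha(m+1)$ and $j_0=\lfloor a/2\rfloor$. Let $\vartheta$ be the $j_0$-th largest score, with $\vartheta=\infty$ if $j_0=0$. Draw one independent uniform variable $U$ on $[0,1]$. For all $x$, set

$$
\tilde C(x)=
\begin{cases}
\hat C(x),&\text{if }U(N+1-j_0)\le a-j_0,\\
\{y:\operatorname{dist}(y,\hat C(x))\le\vartheta\},&\text{otherwise.}
\end{cases} \tag{8}
$$

The rule corrects a small shortfall by occasionally using the conformal dilation at level $\alpha/2$.

**Theorem 5.** *For every $P$ and every such $\hat C$, the set (8) contains $I_{\rm new}$ with probability at least $1-\alpha$, and hence satisfies (1). Moreover,*

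$$
\Pr\{\tilde C(x)=\hat C(x)\text{ for all }x\}\ge1-\frac2\alpha\big(ES_n+m^{-1/2}\big).
$$

**Example 1.** To see why we randomise, take LPT's two-bracket example. Let $I=[0,1]$ with probability $1-\alpha$ and $I=[0,2]$ otherwise, so that $C^*=[0,1]$.

Consider a nonrandomised, permutation-invariant rule that is valid under every exchangeable law. Suppose it sees $j$ long brackets among $n$, where $j+1>\alpha(n+1)$. It must then include every $y\in[0,2]$. Otherwise validity would fail for a random permutation of $n-j$ short brackets and $j+1$ long brackets with latent value $y$. This event has probability tending to $1/2$, so the rule is inconsistent. By Theorems 1 and 5, rule (8) is consistent here.

We can now state the main result.

**Theorem 6.** *Apply (8) to any of the preceding estimators. Then (1) holds for every distribution. In addition:*

1. *Under the conditions of Theorem 1, as $n,m\to\infty$,*
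$$
\sup_{x\in\mathcal X_n}\mu(\tilde C(x)\triangle C^*(x))=o_p(1).
$$
2. *Use the estimator of Theorem 2. For every $P$, every $\alpha\notin\mathcal A_P$ and $P_X$-almost every $x$, as $n,m\to\infty$,*
$$
\Delta_x(\tilde C(x))=o_p(1).
$$
3. *Use (5) with $\psi=2KAr_n(s)$. Uniformly over $\mathcal P(s,A)$, with probability $1-O(r_n(s)+m^{-1/2})$,*
$$
\mu(\tilde C(x))\le V_x(q)\quad\text{and}\quad P(\tilde C(x);x)\ge q-2KAr_n(s)\qquad\text{for all }x\in\mathcal X .
$$
4. *Use (5) with that slack or with (7). Uniformly over $\mathcal P(s,A,\omega)$, with probability $1-O(r_n(s)+m^{-1/2})$,*
$$
\sup_{x\in\mathcal X}\mu(\tilde C(x)\triangle C^*(x))\le3\omega(2KAr_n(s))=O(\omega(r_n(s))).
$$

When $m\asymp n$, parts 3 and 4 match the lower bounds of Theorem 4, including the logarithmic factor. On these classes, distribution-free coverage has no cost in the rate.

## 6. Conclusion

Conformal sets for interval outcomes can be exactly valid and consistent without a crossing condition. Outside countably many levels, consistency at almost every covariate value needs no distributional assumption. Under smoothness in the covariates, the optimal rate is governed by the fragmentation of the oracle and changes at $s=\beta/(2\beta+d)$.

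The rate-optimal estimator uses $(\beta,L)$, and we do not study adaptation to these parameters. We also leave open the exact symmetric-difference rate when $s>\theta$ and $\omega(u)=u^{1/\kappa}$ with $\kappa<2$.

## References

Candès, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *Journal of the Royal Statistical Society B* 85, 24–45.

Cauchois, M., Gupta, S., Ali, A. and Duchi, J. (2022). Predictive inference with weak supervision. arXiv:2201.08315.

Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99, 277–303.

Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* 31, 140–150.

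Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society B* 76, 71–96.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Liu, W., de Paula, Á. and Tamer, E. (2025). Prediction sets and conformal inference with interval outcomes. arXiv:2501.10117.

Manski, C. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica* 70, 519–546.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Annals of Statistics* 44, 255–287.

Scott, C. and Nowak, R. (2006). Learning minimum volume sets. *Journal of Machine Learning Research* 7, 665–704.

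Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## Appendix A. Proofs

### A.1 Proofs for Section 2

Let $Q$ be the law of a random compact interval, and write $Q(C)=Q\{I\subseteq C\}$. Define $V$, $\mathcal O$ and $\Delta$ from $Q$ as in Definition 1. Split $Q$ into three parts:

- its restriction $Q^\circ$ to nondegenerate intervals;
- an absolutely continuous law of exact observations, with subprobability density $g$;
- a singular law of exact observations, with total mass $\sigma$.

**Lemma A.1.** *Let $Q_n=Q_n^\circ+Q_n'+Q_n''$ be probability laws, written as sums of nonnegative measures. Suppose that $Q_n^\circ\to Q^\circ$ weakly, and that $Q_n'$ consists of exact observations with density $g_n\to g$ in $L^1$. If Borel sets $C_n$ satisfy*

$$
\liminf Q_n(C_n)\ge q,\qquad\limsup\mu(C_n)\le V(q),
$$

*then $\mathcal O\ne\varnothing$ and $\Delta(C_n)\to0$. In particular, $\mu(C_n)\to V(q)$.*

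*Proof.* For integrable Borel $\phi:\mathbb R\to[0,1]$, put

$$
\Lambda(\phi)=Q^\circ\{\phi=1\text{ a.e. on }I\}+\int\phi g+\sigma .
$$

*Step 1. Every Borel set $B$ of finite volume has a Borel superset $B^+$ of the same volume with $Q(B^+)\ge\Lambda(\mathbf 1_B)$.*

Let $G$ be the union of all open intervals that are contained in $B$ up to a null set. Countably many of them cover $G$, so $\mu(G\setminus B)=0$. The components of $G$ are bounded. Their closures are disjoint, since a common endpoint would belong to $G$. Any nondegenerate interval contained in $B$ up to a null set lies in one of these closures. Form $B^+$ by adding to $B$ these closures and a null set carrying the singular part.

*Step 2. If $\Lambda(\phi)\ge q$, then $\int\phi\ge V(q)$.*

Let $E=\{0<\phi<1\}$. Lyapunov's theorem states that a finite nonatomic $\mathbb R^2$-valued measure has compact convex range. The range therefore contains the integral of any $[0,1]$-valued function. Apply this to $(\mu,g\mu)$ on each $E\cap[i,i+1)$. We obtain $D\subseteq E$ with $\mu(D)=\int_E\phi$ and $\int_Dg=\int_E\phi g$. The set $B=\{\phi=1\}\cup D$ has volume $\int\phi$ and satisfies $\Lambda(\mathbf 1_B)\ge\Lambda(\phi)$. Now use Step 1.

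*Step 3. Passing to a limit.*

Every subsequence has a further subsequence along which $\mathbf 1_{C_n}\to\phi$ weak-star in $L^\infty$. It suffices to prove the conclusion along such a subsequence. We have $0\le\phi\le1$ and $\int\phi\le V(q)$.

The functions $\Phi_n(l,u)=\mu([l,u]\setminus C_n)$ are uniformly Lipschitz. Hence they converge uniformly on compact sets to $\Phi(l,u)=\int_l^u(1-\phi)$. Tightness and the portmanteau theorem give, for each $\epsilon>0$,

$$
\limsup Q_n^\circ\{I\subseteq C_n\}\le\limsup Q_n^\circ\{\Phi_n=0\}\le Q^\circ\{\Phi\le\epsilon\}.
$$

Also $\int_{C_n}g_n\to\int\phi g$, and the mass of $Q_n''$ tends to $\sigma$. Letting $\epsilon\downarrow0$ gives $\Lambda(\phi)\ge q$. By Step 2, $\int\phi=V(q)$.

*Step 4. The set $E=\{0<\phi<1\}$ has finite volume, and $g$ is a.e. constant on it.*

Let $E_k=\{1/k\le\phi\le1-1/k\}$, which has finite volume. Suppose $\chi$ is bounded, supported on $E_k$, and satisfies $\int\chi g=0$. For small $|\epsilon|$, the function $\phi+\epsilon\chi$ takes values in $[0,1]$ and $\Lambda(\phi+\epsilon\chi)=\Lambda(\phi)$. Step 2 then forces $\int\chi=0$.

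Thus the functional $\chi\mapsto\int\chi$ is a multiple of $\chi\mapsto\int\chi g$, and $g$ is a.e. a positive constant on $E_k$. The sets $E_k$ increase to $E$ and $g$ is integrable, which proves the claim.

*Step 5. Constructing nearby oracles.*

Since $\mu(C_n\cap E)\to\int_E\phi$, we can choose $D_n\subseteq E$ with

$$
\mu(D_n)=\int_E\phi,\qquad \mu(D_n\triangle(C_n\cap E))\to0 .
$$

Let $B_n=\{\phi=1\}\cup D_n$. It has volume $V(q)$, and Step 4 gives $\Lambda(\mathbf 1_{B_n})\ge\Lambda(\phi)$. So $B_n^+\in\mathcal O$. Weak-star convergence gives $\mu(\{\phi=1\}\setminus C_n)\to0$, and hence $\mu(B_n\setminus C_n)\to0$. Finally,

$$
\mu(C_n\triangle B_n^+)=\mu(C_n)-V(q)+2\mu(B_n\setminus C_n)
$$

has upper limit at most zero. ∎

*Proof of Proposition 1.* Apply Lemma A.1 with $Q_n=Q$ equal to the conditional law at $x$. A minimising sequence gives existence. Sets with coverage at least $q-1/n$ and volume at most $V_x(q-1/n)+1/n$ give $V_x(q-)=V_x(q)$. Since $q$ is arbitrary, $V_x$ is left-continuous.

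Let $\mathcal G$ be the countable family of finite unions of bounded open intervals with rational endpoints and disjoint closures. Every Borel set lies in an open set of almost the same volume. That open set is an increasing union of members of $\mathcal G$, and each compact interval in it lies in one of those members. Therefore

$$
V_x(u+)=\inf\{\mu(G):G\in\mathcal G,\ P(G;x)>u\}. \tag{9}
$$

By (9) and left-continuity, $V_x(u+)$ and $V_x(u)$ are measurable in $x$. The nondecreasing function $u\mapsto E\arctan V_X(u)$ has a right jump at $1-\alpha$ for every $\alpha\in\mathcal A_P$. It has at most countably many jumps. ∎

*Proof of Proposition 2.* The conditional law gives no mass to exact observations. Apply the construction in Step 1 to an oracle. The closures $J_j$ of the components of $G$ form an oracle family. Put

$$
b_j=E[(Y^U-Y^L)^{-\gamma}\mathbf 1\{I\subseteq J_j\}\mid X=x].
$$

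Then $P(J_j;x)\le\mu(J_j)^\gamma b_j$ and $\sum_jb_j\le W_\gamma(x)$. Since $\gamma s=1-s$, Hölder's inequality gives

$$
\sum_jP(J_j;x)^s\le\sum_j\mu(J_j)^{1-s}b_j^s\le V_x(q)^{1-s}W_\gamma(x)^s. \qquad ∎
$$

### A.2 Proofs for Section 3

*Proof of Lemma 1.* The events $\{I\subseteq J_j\}$ are disjoint for disjoint $J_j$. So the union of any feasible family has coverage at least $q-\psi$, as does $\mathbb R$. For the second claim, $\sum_j\underline P(J_j;x)>q-\psi$, so some finite subfamily is feasible. ∎

*Proof of Theorem 1.* With probability tending to one, $0\le P(J;x)-\underline P(J;x)\le2\epsilon_n$ for all $J$ and all $x\in\mathcal X_n$. For large $n$ we have $2M_*(x)\epsilon_n<\psi$ on $\mathcal X_n$. Lemma 1 then gives

$$
\mu(\hat C_\psi(x))\le\mu(C^*(x)),\qquad P(\hat C_\psi(x);x)\ge q-\psi
$$

throughout $\mathcal X_n$. Assumption 2 yields uniform consistency. On the same event, $S_n\le\psi+P_X(\mathcal X_n^c)$. Since $S_n\le1$, we get $ES_n\to0$. ∎

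*Proof of Theorem 2.* Let $B_n(x)$ be the cube containing $x$. Let $Q_x$ and $Q_{n,x}$ be the laws of $I$ given $X=x$ and given $X\in B_n(x)$.

*Convergence of the local laws.* Let $D_k(y)$ be the dyadic interval of length $2^{-k}$ containing $y$. The function

$$
g(x,y)=\liminf_k2^kQ_x\{Y^L=Y^U\in D_k(y)\}
$$

is a jointly measurable version of the density in the decomposition of $Q_x$. Decompose $Q_{n,x}$ by averaging the three parts of $Q_z$ over $z\in B_n(x)$ with respect to $P_X$.

The dyadic partitions are nested and generate the Borel sets. Martingale convergence, applied to a countable convergence-determining class of bounded continuous functions, gives $Q_{n,x}\to Q_x$ and $Q^\circ_{n,x}\to Q^\circ_x$ weakly for almost every $x$. Conditional expectations of a Bochner-integrable variable also converge almost surely in norm. So the averaged densities converge to $g(x,\cdot)$ in $L^1$ for almost every $x$. Lemma A.1 thus applies to $Q_{n,x}$ and $Q_x$.

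*Sampling error.* Inside any dyadic unit cube, the subcubes of side $h$ with probability below $h^{d+1}$ have total probability at most $h$. By the Borel–Cantelli lemma, for almost every $x$ and all large $n$,

$$
P_X(B_n(x))\ge h_n^{d+1}\ge n^{-1/2}.
$$

So $B_n(x)$ contains at least $\sqrt n/2$ observations with probability tending to one. Given their number, their intervals are i.i.d. with law $Q_{n,x}$.

The events $\{I\subseteq J\}$ are quadrants in the plane of endpoints and form a VC class. The uniform error is therefore $O_p(n^{-1/4})$. Consequently the event $\Omega_{n,x}$ that

$$
Q_{n,x}(J)-2n^{-1/8}\le\underline P(J;x)\le Q_{n,x}(J)\qquad\text{for all }J
$$

has probability tending to one. On it, $Q_{n,x}(\hat C_0(x))\ge q$. Since $\hat C_0$ is constant on cubes, its marginal coverage is $\int Q_{n,x}(\hat C_0(x))P_X(dx)$. Hence

$$
ES_n\le\int\Pr(\Omega_{n,x}^c)\,P_X(dx)\to0 .
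$$

*Volume and distance.* Fix $x$ with the properties above. Let $v_n$ be the infimum of total length over finite disjoint families with $\sum_j\{Q_{n,x}(J_j)-2n^{-1/8}\}\ge q$. On $\Omega_{n,x}$ we have $\mu(\hat C_0(x))\le v_n$.

Take $G\in\mathcal G$ with $Q_x(G)>q$. The set of intervals contained in $G$ is open, so $\liminf Q_{n,x}(G)>q$. The closures of the components of $G$ are thus admissible in the definition of $v_n$ for large $n$. By (9), $\limsup v_n\le V_x(q+)$.

If $V_x(q+)=V_x(q)$, Lemma A.1 implies

$$
\sup\{\Delta_x(C):Q_{n,x}(C)\ge q,\ \mu(C)\le v_n\}\to0 .
$$

On $\Omega_{n,x}$, this supremum bounds $\Delta_x(\hat C_0(x))$. ∎

*Proof of Proposition 3.* Let $\mathcal F$ be the set of densities on $[0,1]$ bounded by 2. It is compact and metrisable in the weak topology of $L^2$. Under $P_f$, observe an exact draw from $f$ with probability $q$, and the bracket $[2,4]$ otherwise. The oracle is $\{f>0\}$, uniquely up to null sets.

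Put $T_n(f)=E_f\min\{1,\mu(\check C_n)\}$. This is a finite sum of integrals of fixed bounded functions against tensor powers of $f$. Such integrals are continuous on $\mathcal F$. This is immediate for product functions, and follows in general by $L^1$ approximation. Consistency at every $f$ would make $T(f)=\mu\{f>0\}$ the pointwise limit of the continuous functions $T_n$. By Baire's theorem, $T$ would then have a point of continuity.

However, $\{T=1\}$ is dense, because it contains $(1-\epsilon)f+\epsilon$. The set $\{T=1/2\}$ is also dense: on each cell of a fine partition, replace $f$ by twice the indicator of a subinterval, keeping the same integral. So $T$ has no point of continuity. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 3.* Constants denoted by $K$ depend only on $(d,\beta,L,c_0)$. We show that, with probability at least $1-K/n$, for all $J$ and $x$,

$$
0\le P(J;x)-\underline P(J;x)\le K\min\{p,(p\lambda)^\theta\},\qquad p=P(J;x). \tag{10}
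$$

We use Bernstein's inequality in the following form. A sum of independent centred variables bounded by one, with total variance at most $\nu$, exceeds $\sqrt{2t\nu}+t$ in absolute value with probability at most $2e^{-t}$. The bandwidth grid involves at most $2n$ cubes in total.

*Step 1. The design.* Let $\Gamma_0$ be the positive definite Gram matrix of the monomials on the unit cube. Then $E\Gamma\succeq c_0nh^d\Gamma_0$, and each entry of $\Gamma$ has variance at most $nh^d/c_0$. Since $nh^d\ge n^{\beta/(\beta+d)}$, the Bernstein deviations are $o(nh^d)$ uniformly. For large $n$, outside an event of probability $K/n$,

$$
\|\xi\|_1\le\frac K{nh^d},\qquad n_B\le Knh^d \tag{11}
$$

for all $h$ and $x$.

*Step 2. The noise.* Condition on the covariates. Let $\nu$ be the sum of the $n$ conditional laws of the $I_i$, and let $\nu_B$ be the sum over $X_i\in B$.

For each endpoint, take the open and closed half-lines at the quantiles of orders $1/n,\dots,(n-1)/n$ of its marginal under $\nu/n$, together with $\varnothing$ and $\mathbb R$. Intersecting them gives at most $4n^2$ events. Each event $\{I\subseteq J\}$ lies between two of these, $E^-\subseteq E^+$, with $\nu(E^+\setminus E^-)\le2$.

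For a cube $B$ and a monomial $v_k$, which takes values in $[0,1]$ on $B$, put

$$
Z_k(E)=\sum_{X_i\in B}v_k(X_i)\{\mathbf 1_E(I_i)-P(E\mid X_i)\}.
$$

Outside an event of probability $K/n$, we have $|Z_k(E)|\le\sqrt{2t\nu_B(E)}+t$ for all the listed events, cubes and monomials. Write $Z_k(J)$ and $\nu_B(J)$ for the values at $\{I\subseteq J\}$. Since $Z_k(E^-)-2\le Z_k(J)\le Z_k(E^+)+2$,

$$
|Z_k(J)|\le\sqrt{2t\nu_B(J)}+4t\qquad\text{for all }J .
$$

The constant monomial gives $|N_B(J)-\nu_B(J)|\le\nu_B(J)/2+5t$. Hence $\nu_B(J)\le2N_B(J)+10t$, and

$$
|Z_k(J)|\le2\sqrt{tN_B(J)}+9t,\qquad N_B(J)\le2\nu_B(J)+5t . \tag{12}
$$

*Step 3. Bias and bandwidth.* The weights $\xi^\top v(X_i)$ reproduce polynomials of degree less than $\beta$ and are bounded in absolute value by $\|\xi\|_1$. By (3), the bias is at most $\|\xi\|_1Ln_Bh^\beta$. Together with (12), this shows that $P(J;x)-\underline P_h(J;x)$ lies between zero and twice the subtracted term.

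By (4), $\nu_B(J)\le2n_B(p+Lh^\beta)$. So (11) and (12) give

$$
0\le P(J;x)-\underline P_h(J;x)\le K\Big\{h^\beta+\sqrt{(p+h^\beta)\lambda/h^d}+\lambda/h^d\Big\}. \tag{13}
$$

If $p\le\lambda^{\beta/(\beta+d)}$, the minimum in (10) is $p$, and (10) follows from $\underline P\ge0$. Otherwise let $h_*=(p\lambda)^{1/(2\beta+d)}$, which lies in $[\lambda^{1/(\beta+d)},1]$. Then

$$
h_*^\beta=(p\lambda)^\theta\le p,\qquad \sqrt{p\lambda/h_*^d}=h_*^\beta,\qquad\lambda/h_*^d=h_*^{2\beta}/p\le h_*^\beta .
$$

Taking the grid value $h\in[h_*,2h_*)$ in (13) proves (10).

*Step 4. Summing over components.* If $s\le\theta$, then $(p\lambda)^\theta\le p^s\lambda^\theta$. If $s>\theta$, put $\rho=(1-s)/(1-\theta)\in(0,1)$. Then

$$
\min\{p,(p\lambda)^\theta\}\le p^{1-\rho}(p\lambda)^{\theta\rho}=p^s\lambda^{(1-s)\beta/(\beta+d)} .
$$

In both cases the right side of (10) is at most $Kp^sr_n(s)$. The coverage claim is the first part of Lemma 1. If $\psi>KH_s(x)r_n(s)$, some oracle family has $Kr_n(s)\sum_jP(J_j;x)^s<\psi$, and the second part gives the volume claim. ∎

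*Proof of Theorem 4.* We use Fano's inequality in the following form. Suppose $M$ sample laws have Kullback–Leibler divergence at most $\mathcal K$ from a common law, and their targets are pairwise at distance at least $2\rho$. Then, under one of them, any estimator has error at least $\rho$ with probability at least $1-(\mathcal K+\log2)/\log M$. We bound $\mathcal K$ by $n$ times the one-observation $\chi^2$ divergence.

Let $X$ be uniform on $\mathcal X$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$, with $\zeta(0)=1$. For a small enough constant $\eta\in(0,1]$, every function

$$
x\mapsto c'+c''\eta h^\beta\zeta((x-x_0)/h),\qquad |c''|\le2,
$$

satisfies (3). We also use the inequality $\mu(C\triangle C^*)\le2\mu(C^*\setminus C)$, valid when $\mu(C)\le\mu(C^*)$. We prove part 2 first.

**Case $s\le\theta$.** Set

$$
h=\lambda^{1/(2\beta+d)},\qquad\delta=\eta h^\beta=\eta r_n(s),\qquad w=\omega(\delta)/4 .
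$$

Choose $M=\lfloor1/h\rfloor^d$ bumps $b_i(x)=\zeta((x-x_i)/h)$ with disjoint supports in $\mathcal X$, and let $b_0=0$. Under $P_i$, with $U'$ uniform on $[0,1]$, let

$$
I=\begin{cases}
[0,w]&\text{with probability }q-2\delta+\delta b_i(x),\\
[0,w(1+U')]&\text{with probability }3\delta,\\
[0,3w]&\text{with probability }\alpha-\delta-\delta b_i(x).
\end{cases}
$$

Condition (3) holds by the choice of $\eta$. For large $n$ these probabilities vary with $x$ by a factor of at most two, so (4) holds.

Let $u^*=(2-b_i(x))/3$. The interval $C^*=[0,w(1+u^*)]$ has coverage $q$. Take any Borel $C$ with $\mu(C)\le\mu(C^*)$, and put $D=q-P_i(C;x)$. If $[0,w]\not\subseteq C$, then $D=q\ge\delta$. Otherwise let $u\le u^*$ be the supremum of those $u'\ge0$ with $[0,w(1+u')]\subseteq C$. Then $D=3\delta(u^*-u)$ and $\mu(C^*\setminus C)\le w(u^*-u)$. In both cases $D\ge0$ and

$$
\mu(C\triangle C^*)\le4w\min\{1,D/\delta\}\le\omega(D).
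$$

So $C^*$ is the unique oracle, (6) holds for all Borel sets, and $H_s\le1$.

For distinct $i,i'\ge1$, the oracles at $x_i$ differ by $w/3\ge\eta\,\omega(r_n(s))/12$. Also

$$
n\chi^2(P_i,P_0)\le(2/q+2/\alpha)\,nh^d\delta^2=(2/q+2/\alpha)\,\eta^2\log n .
$$

Since $\log M$ is at least a fixed positive multiple of $\log n$, Fano's inequality proves the claim for small $\eta$.

**Case $s>\theta$.** Set

$$
h=\lambda^{1/(\beta+d)},\quad p=\eta h^\beta,\quad k=\lfloor p^{-s}/8\rfloor,\quad \ell=\lfloor p^{-(1-s)/2}\rfloor,\quad\delta=kp,\quad w=\frac{\omega(\delta)}{6k}.
$$

For large $n$, $\delta\ge\eta^{1-s}r_n(s)/16$. Let $x_0$ be the centre of $\mathcal X$ and $b(x)=\zeta((x-x_0)/h)$.

*The distributions.* Lay out disjoint cells $[y_c,y_c+w]$ in $k$ consecutive groups. Each group has $\ell+2$ cells, labelled $-1,0,1,\dots,\ell$. Away from the cells, place two further disjoint intervals: an anchor of length $w$ and a long bracket of length $4kw$.

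For $e\in\{1,\dots,\ell\}^k$ and a cell $c$ in group $j$, define

$$
z_c(x)=\begin{cases}
-b(x)&\text{for label }-1,\\
1&\text{for label }0,\\
b(x)&\text{for label }e_j,\\
0&\text{otherwise.}
\end{cases}
$$

Under $P_e$, the interval $[y_c,y_c+wu]$ receives conditional mass $p(3+z_c(x)-u)\,du$ for $u\in[0,1]$. The anchor receives mass $q-7\delta/2$, and the long bracket receives the remainder. The total cell mass is $\delta\{5(\ell+2)/2+1\}$. It does not depend on $x$ and tends to zero, so $P_e$ is well defined for large $n$. Let $P_0$ be the law obtained with $b=0$.

The two perturbations in a group cancel if $J$ contains the whole group, and $J$ can cut at most two groups. Hence $P_e(J;x)=P_0(J;x)+c_Jpb(x)$ with $|c_J|\le2$, which gives (3). All masses vary with $x$ by a factor of at most two, which gives (4).

*The oracle.* Fix $x$, write $b=b(x)$, and let $F_z(u)=(3+z)u-u^2/2$. There is a unique $\tau\in[-b,0]$ with

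$$
F_1(1+\tau)+F_b(b+\tau)=7/2 .
$$

Indeed, the left side is continuous and strictly increasing in $\tau$. It is at most $7/2$ at $-b$ and at least $7/2$ at $0$.

Put $u_c^*=(z_c+\tau)_+$. At most $2k$ of these numbers are positive. Let $C^*$ consist of the anchor and the intervals $[y_c,y_c+wu_c^*]$ with $u^*_c>0$. It has coverage $q$ and volume at most $3kw$.

We have $F'_{z_c}(u_c^*)\le3-\tau$, with equality if $u^*_c>0$. So, for $u\in[0,1]$,

$$
F_{z_c}(u)-F_{z_c}(u_c^*)\le(3-\tau)(u-u_c^*)-\tfrac12(u-u_c^*)^2 . \tag{14}
$$

Take any Borel $C$ with $\mu(C)\le\mu(C^*)$, and put $D=q-P_e(C;x)$. This set cannot contain the long bracket. If it does not contain the anchor, then $D\ge q/2\ge\delta$ for large $n$.

If it does contain the anchor, let $u_c$ be the supremum of those $u\in[0,1]$ with $[y_c,y_c+wu]\subseteq C$, or zero if there are none. The volume constraint gives $\sum_cu_c\le\sum_cu_c^*$. Summing (14),

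$$
D\ge\frac p2\sum_c(u_c-u_c^*)^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\mu(C^*\setminus C)\le w\sum_c(u_c^*-u_c)_+\le2kw\sqrt{D/\delta}.
$$

In both cases $D\ge0$ and

$$
\mu(C\triangle C^*)\le6kw\min\{1,\sqrt{D/\delta}\}\le\omega(D),
$$

where the last step uses the monotonicity of $\omega$ and of $\omega(u)/\sqrt u$. So $C^*$ is the unique oracle and (6) holds for all Borel sets. Finally, $H_s(x)\le1+2k(4p)^s\le2$. Thus $P_e\in\mathcal P(s,A,\omega)$.

*Testing.* A Hamming ball of radius $k/2$ in $\{1,\dots,\ell\}^k$ has at most $2^k\ell^{k/2}$ points. Greedy selection therefore gives $M\ge(\sqrt\ell/2)^k$ vectors that pairwise differ in more than $k/2$ places. For large $n$, $\log M\ge c_1k\log n$, where $c_1>0$ does not depend on $\eta$.

At $x_0$ we have $b=1$, and every positive $u_c^*$ equals $1+\tau$. The equation $2F_1(1+\tau)=7/2$ gives $1+\tau\ge7/16$. The selected oracles at $x_0$ are thus pairwise at distance at least $7kw/16=7\omega(\delta)/96$. This is at least a constant times $\omega(r_n(s))$. On the other hand,

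$$
n\chi^2(P_e,P_0)\le nh^d\cdot2k\int_0^1\frac{p}{3-u}\,du\le nh^dkp=\eta k\log n .
$$

For small $\eta$, Fano's inequality completes the proof of part 2.

**Part 1.** Use the distributions above with $\omega(u)=\sqrt u$, and let $c$ be the constant from part 2. They satisfy (6) for all Borel sets. An estimate with at most oracle volume and coverage at least $q-c^2r_n(s)/4$ at every $x$ is therefore within $c\sqrt{r_n(s)}/2$ of the oracle at every $x$. By part 2, this fails with probability at least $1/2$ under one of these distributions. Decreasing $c$ gives a constant that serves in both parts. ∎

### A.4 Proofs for Section 5

*Proof of Theorem 5.* Condition on the training sample. The $m$ calibration scores and the test score are exchangeable. Condition also on their multiset, and let $N'$ be the number of positive scores among all $m+1$.

The test interval can be missed only if its score is positive, in which case $N+1=N'$. The first branch of (8) is then taken with probability

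$$
\rho=\begin{cases}1,&N'\le a,\\ (a-j_0)/(N'-j_0),&N'>a.\end{cases}
$$

In the second branch, a miss requires the test score to exceed the $j_0$-th largest of the others. At most $j_0$ of the $m+1$ indices have this property, even with ties. The conditional probability of a miss is therefore at most

$$
\frac{\rho N'+(1-\rho)j_0}{m+1}\le\frac a{m+1}=\alpha .
$$

For the second claim, the second branch is impossible when $N+1\le a$. Otherwise, given $N$, it has probability

$$
\frac{N+1-a}{N+1-j_0}\le\frac{2(N+1-a)}a .
$$

Given the training sample, $N$ is binomial with $m$ trials and success probability at most $\alpha+S_n$. Hence

$$
E(N+1-a)_+\le m\,ES_n+\sqrt m/2+1 .
$$

Multiply by $2/a$ and use $m+1\ge2\sqrt m$. ∎

*Proof of Theorem 6.* Validity follows from Theorem 5. In parts 1 and 2 we have $ES_n\to0$, so $\tilde C=\hat C$ with probability tending to one. Theorems 1 and 2 then give the conclusions.

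For part 3, Theorem 3 gives both inequalities for $\hat C_\psi$, and also $ES_n\le2KAr_n(s)+K/n$. Theorem 5 transfers the inequalities to $\tilde C$. With this slack, part 4 follows from (6).

It remains to treat the slack (7). Let $\psi^*$ be the smallest element of $\Psi$ exceeding $KAr_n(s)$. For large $n$ it exists and is at most $2KAr_n(s)$. On the event of Theorem 3, (6) gives

$$
\mu(\hat C_\psi(x)\triangle C^*(x))\le\omega(\psi)\qquad\text{for all }x\in\mathcal X\text{ and all }\psi\in\Psi\text{ with }\psi\ge\psi^* .
$$

By the triangle inequality, $\psi^*$ satisfies the condition in (7), so $\hat\psi(x)\le\psi^*$. Consequently

$$
\mu(\hat C_{\hat\psi(x)}(x)\triangle C^*(x))\le2\omega(\psi^*)+\omega(\psi^*),\qquad P(\hat C_{\hat\psi(x)}(x);x)\ge q-\psi^* .
$$

Thus $ES_n\le\psi^*+K/n$, and Theorem 5 again transfers the bound to $\tilde C$. ∎
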